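\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\parskip 1ex

\title{Improved Deterministic Simulation on a PRAM\\
with Static Processor and Memory Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Parallel Random Access Machine (PRAM) with $n$ processors,
$m\ge n$ memory cells of $\Theta(\log m)$ bits, and standard word operations.
A fraction $f_p$ of the processors and a fraction $f_s$ of the cells may be
faulty. Faults are static, and a faulty cell is recognized when accessed.
For all constants $f_p,f_s<1$ and $0<\eps<1-f_s$, and all sufficiently large $n$,
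we simulate deterministically a fault-free PRAM with $n$ processors and
$(1-f_s-\eps)m$ cells.
Preprocessing, including the recovery of an erasure-coded input, takes time
$\cO(\frac mn+\log n)$.
The slowdown is $\cO(\frac{\log m}{\log\log m})$ on the CREW and CRCW PRAM, and
$\cO(\log n+\frac{\log m}{\log\log m})$ on the EREW PRAM.
The simulation of Chlebus, G\k{a}sieniec and Pelc requires $f_p+f_s<1$, and has
preprocessing time $\cO((\frac mn+\log n)\log n)$ and slowdown $\cO(\log m)$.
We also prove that, for $f_s>0$, every deterministic on-line simulation of
$\Omega(m)$ cells has slowdown $\Omega(\frac{\log (m/n)}{\log\log m})$.
Thus our CREW and CRCW slowdown is optimal among such simulations when
$m\ge n^{1+\delta}$ for a constant $\delta>0$.
\end{abstract}

\section{Introduction}

A parallel program assumes that every processor answers and that every address
can hold a word. On a machine with defects, a simulation has to restore both
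assumptions. It pays once, to find and organize the working components, and then
again in every step, to translate addresses.

Chlebus, G\k{a}sieniec and Pelc~\cite{CGP} showed that this can be done
deterministically for a worst-case placement of static faults.
Their machine has $n$ processors and $m$ cells, of which at most $f_pn$ and
$f_sm$, respectively, are faulty. They assume that $f_p+f_s<1$ and that
$m\ge\alpha n$ for a sufficiently large constant $\alpha$.
We improve their result as follows; see Theorems~\ref{t-pre} and~\ref{t-sim}.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
 & in \cite{CGP} & in this paper\\ \hline
fractions of faults & $f_p+f_s<1$ & $f_p<1$ and $f_s<1$\\
simulated cells & $\Omega(m)$ & $(1-f_s-\eps)m$\\
preprocessing & $\cO((\frac mn+\log n)\log n)$ & $\cO(\frac mn+\log n)$\\
slowdown, CREW and CRCW & $\cO(\log m)$ & $\cO(\log m/\log\log m)$\\
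slowdown, EREW & $\cO(\log m)$ & $\cO(\log n+\log m/\log\log m)$
\end{tabular}
\end{center}

The faults are of the same kind as in~\cite{CGP}. We assume explicitly that
words have $\Theta(\log m)$ bits and support the usual arithmetic and bitwise
operations, and that $n$ is sufficiently large. As in~\cite{CGP}, the input is
handed to the processors in a Reed--Solomon encoding, although we use a prime
field instead of a binary one.

We also give lower bounds, for positive fractions of faults.
Call a simulation {\em on-line\/} if it learns the addresses used in a step only
when that step begins. Both our simulation and that of~\cite{CGP} work in this
way. Theorem~\ref{t-low} shows that a deterministic on-line simulation of
$\Omega(m)$ cells has slowdown $\Omega(\log(m/n)/\log\log m)$. This holds even
with concurrent writes, unlimited preprocessing and no processor faults.
Theorem~\ref{t-lowpre} is the simple observation that a balanced assignment of
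the simulated processors takes time $\Omega(m/n)$.
So for $m\ge n^{1+\delta}$ both of our time bounds are optimal, in these senses,
on the CREW and CRCW PRAM.

The EREW slowdown is optimal in the same sense if
$\log n=\cO(\log m/\log\log m)$. If $m$ is polynomial in $n$, it has the same
order as in~\cite{CGP}, and the gain for this variant lies in the first three
rows of the table. We do not determine the optimal slowdown for $m=n^{1+o(1)}$.

\noindent
{\bf Overview of the simulation.}
We keep the division into two phases used in~\cite{CGP}.

\noindent
{\sc Preprocessing:}
\begin{quote}
An expander of constant degree matches operational processors with usable blocks
of memory. The same graph serves to elect a leader and to link $\Omega(n)$
{\em active\/} processors. Each processor scans only a constant number of
blocks. The active processors then divide the whole memory among themselves and
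group its operational cells into {\em pages}. A page is so short that two words
describe the positions of all its cells. The pages are arranged in a tree of
degree $\Theta(\sqrt{\log m})$. Finally the input is decoded by convolutions.
\end{quote}

\noindent
{\sc The simulation proper:}
\begin{quote}
With concurrent reads, an address is translated by one walk down the tree of
pages. With exclusive reads, a processor resolves all but
$\cO(\log n+\log\log m)$ bits of its address in a private directory. Processors
that arrive in the same part of the memory then meet and resolve the remaining
bits together.
\end{quote}

\noindent
{\bf Related work.}
Randomized simulations on a PRAM with faulty memory were introduced by Chlebus,
Gambin and Indyk~\cite{CGI} and improved by G\k{a}sieniec and Indyk~\cite{GI}.
The latter paper achieves slowdown $\cO(\log^*n)$ on the CRCW PRAM; our lower
bound does not apply to randomized simulations. It also shows how to connect a
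constant fraction of $n/\log n$ processors in time $\cO(\log n)$ when the faulty
memory has size $\cO(n)$. Diks and Pelc~\cite{DP} broadcast in logarithmic time
with any constant fraction of crashed processors. As noted in~\cite{CGP}, these
two papers give logarithmic time for the list-building part of preprocessing.
Our bound covers all of preprocessing, for every $m\ge n$.

Indyk~\cite{Indyk} used operations on whole words in simulations on PRAMs with
memory or processor faults. Our page descriptors are an application of that
idea, and we claim no novelty for packing several positions into a word.
Our contribution on this point is to build the resulting structure in time
$\cO(\frac mn+\log n)$ under both kinds of faults, to search it with exclusive
reads, and to prove the lower bound.

Several other tools are borrowed. Deleting vertices of low degree from a damaged
expander goes back to Upfal~\cite{Upfal}. Doing so for logarithmically many
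rounds is known as local probing; see Chlebus, Kowalski and
Olkowski~\cite{CKO}. The pipelined merging of organized trees is
from~\cite{CGP}; we need it in a more general form and include a full proof.
Sweeps are the ascending algorithms of Preparata and Vuillemin~\cite{PV}.
The input is protected by information dispersal~\cite{Rabin}, and our decoder is
a parallel version, over a prime field, of the method of Didier~\cite{Didier}.
Lemma~\ref{l-plant} rests on the planting argument by which Mossel, Niles-Weed,
Sun and Zadik~\cite{MNSZ} proved the spread lemma of Alweiss, Lovett, Wu and
Zhang~\cite{ALWZ}. The final count in the lower bound is in the style of cell
sampling~\cite{PTW}.

Section~\ref{model} fixes the model and the parameters.
Sections~\ref{preprocessing} and~\ref{simulation} present the two phases of the
simulation, and Section~\ref{lower} contains the lower bounds.

\section{Model of Computation}
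\label{model}

The {\em simulator\/} is a synchronous PRAM with $m\ge n$ shared cells and $n$
processors, whose {\em physical indices\/} are $0,\dots,n-1$.
A cell holds a word of $w$ bits, where $\log m\le w=\cO(\log m)$; logarithms are
binary. Addition, subtraction, multiplication, integer division, comparisons,
shifts and bitwise Boolean operations take constant time. Each processor knows
$n$, $m$ and its index, and has a reliable local memory of a sufficiently large
constant number of words.

We consider the exclusive-read exclusive-write (EREW), concurrent-read
exclusive-write (CREW) and concurrent-read concurrent-write (CRCW) variants,
the last with the Common, Arbitrary or Priority rule. The simulated machine has
the same variant, word length and instructions as the simulator. It has $n$
processors with $\cO(1)$ local words each, and runs a fixed program. Its shared
cells are called {\em virtual}.

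At most $f_pn$ processors and at most $f_sm$ cells are faulty, for known
constants $0\le f_p,f_s<1$. The faulty components are chosen arbitrarily before
the computation and never change. A faulty processor does nothing. A processor
that accesses a faulty cell is told that it is faulty. Operational cells may
have any initial contents.

Fix a constant $0<\eps<1-f_s$. Hidden constants may depend on $f_p$, $f_s$ and
$\eps$, and we assume that $n$ exceeds a suitable constant. Put
\[
\nu=\lfloor\sqrt n\rfloor^2,\qquad
\rho=\tfrac14\min\{1-f_p,\,1-f_s\},\qquad
\lambda=\rho^2/16 .
\]
Let $N$ be the largest power of two not exceeding
$\min\{\rho/2,\eps/4\}\,\nu$. Thus $N=\Theta(n)$.
We often use the fact that $\log m\le\frac mn+\log n$.

We need the following known expanders.

\begin{lemma}
\label{l-exp}
There are a constant $d$ and permutations $\pi_1,\dots,\pi_d$ of
$\{0,\dots,\nu-1\}$, each computable in constant time given $\sqrt\nu$, such that
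$e(S,S')=|\{(u,j): u\in S,\ \pi_j(u)\in S'\}|$ is symmetric in $S$ and $S'$, and
\begin{equation}
\label{mix}
\Bigl|\,e(S,S')-\frac{d\,|S|\,|S'|}{\nu}\Bigr|\le\lambda d\sqrt{|S|\,|S'|}
\end{equation}
for all $S$ and $S'$. In particular, $e(S,S')>0$ if $|S|,|S'|>\lambda\nu$.
\end{lemma}

\begin{proof}
The Margulis--Gabber--Galil graph on $\mathbb{Z}_{\sqrt\nu}^2$ is given by four
affine permutations and their inverses. Its nontrivial eigenvalues have absolute
value at most $5\sqrt2<8$; see \cite[Section~8]{HLW}. Take its $k$th power,
where $(5\sqrt2/8)^k\le\lambda$. Then~(\ref{mix}) is the expander mixing
lemma~\cite[Lemma~2.5]{HLW}.
\end{proof}

We call $\pi_1(u),\dots,\pi_d(u)$ the {\em neighbors\/} of $u$.

The input consists of $\cO(1)$ words for each simulated processor. It is encoded
without knowledge of the faults and delivered before preprocessing starts.
Let $q$ be a prime with $n<q\le2n$. For $0\le i<N$, concatenate the inputs of
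the simulated processors congruent to $i$ modulo $N$. Cut this $i$th
{\em input string\/} into $\cO(\log m/\log n)$ pieces of $\lfloor\log n\rfloor$
bits. Let $g_k\in\mF_q[x]$ be the polynomial of degree less than $N$ whose value
at $i$ is the $k$th piece of the $i$th string. The processor with physical index
$p$ receives $g_k(p)$ for all $k$.

Each processor also receives four parameters of the code, which depend only
on~$n$. The first two are $q$ and a generator $\omega$ of $\mF_q^*$. Let $H$ be
the least power of two with $H\ge 2q$. The other two parameters are the least
prime $Q\equiv1\pmod{H^3}$ and an element $\zeta\in\mF_Q$ of order $H$.
Linnik's theorem~\cite{Linnik} says that the least prime congruent to $1$ modulo
$a$ is $a^{\cO(1)}$. So $q^3<Q=n^{\cO(1)}$, and a processor receives $\cO(1)$
words in total.

\section{Preprocessing}
\label{preprocessing}

Preprocessing uses only exclusive reads and writes. It has two results.

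\noindent
{\sc 1. Processors:}
Exactly $N$ operational processors $P_0,\dots,P_{N-1}$ are {\em active}.
Processor $P_i$ knows its {\em rank\/} $i$ and the $i$th input string.

\noindent
{\sc 2. Memory:}
At least $(1-f_s-\eps)m$ operational cells are set aside for virtual cells. They
are reached through a tree of height $\cO(\log m/\log\log m)$.

The stages are listed in Figure~\ref{stages}. Each procedure runs for a number
of steps known in advance, so the processors stay synchronized.

\begin{figure}[t]
\hrule
\begin{description}
\item[\sf Stage 1:] Operational processors claim blocks of memory.
\item[\sf Stage 2:] The active processors are selected and linked in a list.
\item[\sf Stage 3:] A processor tree is built, and routing becomes available.
\item[\sf Stage 4:] Operational cells are grouped into pages.
\item[\sf Stage 5:] The pages are arranged in a memory tree.
\item[\sf Stage 6:] Meeting trees and directories are built for exclusive reads.
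\item[\sf Stage 7:] The input is decoded.
\end{description}
\hrule
\caption{\label{stages} The stages of preprocessing.}
\end{figure}

\noindent
{\bf Stage 1:} Operational processors claim blocks of memory.

Divide the memory into $\nu$ contiguous {\em blocks}, each of at most $2m/\nu$
cells. The {\em port\/} of a block is its first operational cell, if it has one.
In round $j=1,\dots,d$, every operational processor $p<\nu$ scans block
$\pi_j(p)$, remembers its port and writes $0$ there. Then $d$ further rounds
follow. In the $j$th of them, a processor $p$ that has no block yet reads the
port of $\pi_j(p)$, if there is one. If it finds $0$, it writes $1$ and
{\em claims\/} the block. All accesses are exclusive, because each $\pi_j$ is a
permutation. Let $A$ be the set of claimed blocks.

\begin{lemma}
\label{l-match}
Stage~1 takes time $\cO(m/n)$, and $|A|\ge\rho\nu$.
\end{lemma}

\begin{proof}
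The time is that of $d$ scans. At least $(1-f_s)\nu/2\ge2\rho\nu$ blocks have
ports, and at least $\nu-f_pn\ge2\rho\nu$ processors take part. Let $S$ be the
set of participants left without a block, and $S'$ the set of unclaimed blocks
with ports. Then $e(S,S')=0$, so one of these sets has at most $\lambda\nu$
elements. Hence $|A|\ge(2\rho-\lambda)\nu\ge\rho\nu$.
\end{proof}

\noindent
{\bf Stage 2:} The active processors are selected and linked in a list.

We identify $u\in A$ with the processor that claimed it, and speak of the port
of this processor. In $d$ more scans, every $u\in A$ finds the ports of its
neighbors. After that, neighbors in $A$ can exchange messages of $\cO(1)$ words
in constant time. Namely, for each $j$ and each word of the message, every
$u\in A$ first clears the port of $\pi_j(u)$, then writes the word to its own
port, and then reads the port of $\pi_j(u)$. Messages begin with a nonzero word,
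so neighbors outside $A$ are recognized.

Let $L=\lceil\log\nu\rceil$ and $A_0=A$. In $L$ rounds the processors compute
their membership in the sets
\[
A_{t+1}=\{u\in A_t:\ e(\{u\},A_t)\ge\rho d/4\}.
\]
The elements of $A_L$ are {\em survivors}. The sets $A_t$ need not stabilize by
round $L$.

\begin{lemma}
\label{l-surv}
There are at least $\rho\nu/2$ survivors. Any two of them are joined by a path
of length at most $2L+1$ inside $A$.
\end{lemma}

\begin{proof}
Suppose that at least $\lfloor\rho\nu/2\rfloor$ vertices are deleted. Let $S$
consist of the first $\lfloor\rho\nu/2\rfloor\ge\rho\nu/4$ of them, with ties
broken arbitrarily, and let $S'=A\setminus S$. If $u\in S$ belongs to
$A_t\setminus A_{t+1}$, then $S'\subseteq A_t$. Therefore
$e(S,S')<\rho d|S|/4$. On the other hand $|S'|\ge\rho\nu/2$, so~(\ref{mix})
gives
\[
e(S,S')\ge d|S|\bigl(\rho/2-\lambda\sqrt{4/\rho}\,\bigr)>\rho d|S|/4 .
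\]
This contradiction proves the first claim.

Next let $S\subseteq A_{t+1}$ be nonempty, and let $S'$ be the set of its
neighbors in $A_t$. By~(\ref{mix}),
\[
\rho|S|/4\le |S|\,|S'|/\nu+\lambda\sqrt{|S|\,|S'|}.
\]
If $|S'|<\rho\nu/8$, this implies $|S'|\ge(\rho/(8\lambda))^2|S|\ge2|S|$.
So $|S'|\ge\min\{2|S|,\rho\nu/8\}$ in any case. Apply this $L$ times, starting
from one survivor. At least $\rho\nu/8>\lambda\nu$ vertices are within distance
$L$ of it inside $A$. Two such sets are joined by an edge, by
Lemma~\ref{l-exp}.
\end{proof}

Now all of $A$ forwards names of survivors for $2L+1$ rounds. A vertex keeps and
forwards only the smallest name it has seen. Its parent is a neighbor from which
it first received that name. Let $u^*$ be the smallest survivor.
By Lemma~\ref{l-surv}, every survivor ends with the name $u^*$. So $u^*$ is the
only survivor that keeps its own name, and it knows that it is the leader.
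The vertices that hold the name $u^*$ form a tree of depth at most $2L+1$ and
degree at most $d$, with at least $\rho\nu/2\ge N$ vertices. The leader informs
them by sending its name down this tree.

An upward pass computes, for each subtree, its size and the port of its last
vertex in preorder. A downward pass gives each vertex its preorder number and
the port of its predecessor. The predecessor is either the parent or the last
vertex in the subtree of the preceding sibling. Each vertex then writes the
address of its port into the port of its predecessor. The first $N$ vertices
become $P_0,\dots,P_{N-1}$, and all other processors stop. We obtain a doubly
linked list, and the stage takes time $\cO(\frac mn+\log n)$.

\noindent
{\bf Stage 3:} A processor tree is built, and routing becomes available.

A {\em record\/} is a group of $\cO(1)$ words in the local memory of an active
processor, its {\em holder}. A pointer to it consists of the address of the
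holder's port and a local number. Suppose that every processor wants to read or
write a word through a pointer, and that these words are distinct. This takes
constant time. For each local position in turn, the holders copy the word at
that position to their ports, the visitors access it there, and the holders copy
it back. We may therefore treat records as exclusively accessed shared memory.

A {\em sweep\/} consists of rounds $j=0,\dots,\log N-1$. In round $j$, processor
$P_i$ knows the ports of $P_{i-2^j}$ and $P_{i+2^j}$, when these exist, and may
communicate with them. It obtains the ports for the next round from the same two
processors. A sweep takes time $\cO(\log n)$ and constant local space.

The {\em processor tree\/} is a complete binary tree of records, whose $i$th
leaf is held by $P_i$. For $j\ge1$, the node above leaves
$a2^j,\dots,(a+1)2^j-1$ is held by the processor of rank $a2^j+2^{j-1}$.
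Each processor holds at most two nodes. The ranks of the holders of adjacent
nodes are equal or differ by a power of two, so one sweep sets up all pointers
to parents and children. This tree gives broadcasting and prefix sums in time
$\cO(\log n)$.

We next describe a search procedure that is used both here and in
Section~\ref{simulation}. A {\em meeting tree\/} is a complete binary tree of
records with $N$ leaves. Every node other than the root stores a pointer to its
parent and knows which child it is. Every internal node has two message fields,
initially empty. The processor tree is an example.

Suppose that a family of disjoint meeting trees is given. Each $P_i$ has at most
one {\em request\/} $(y,\kappa)$, where $y$ is a meeting tree and the {\em key\/}
$\kappa$ is a string of $\ell=\cO(w)$ bits. It also has a pointer to the $i$th
leaf of $y$. For each prefix $\sigma$ of a key requested in $y$, a
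{\em cursor\/} $c(y,\sigma)$ of $\cO(1)$ words is defined. We require the
following.
\begin{enumerate}
\item The cursor of the empty string is stored at the root of $y$.
\item For a bit $b$, the cursor $c(y,\sigma b)$ can be computed in constant time
from $c(y,\sigma)$ and $\sigma b$. For distinct pairs $(y,\sigma b)$ with
strings of the same length, these computations read disjoint sets of words.
\end{enumerate}

\begin{lemma}
\label{l-search}
If the requests are distinct, then all requesting processors can learn their
cursors $c(y,\kappa)$ in time $\cO(\log n+\ell)$, using exclusive accesses.
The meeting trees are left unchanged.
\end{lemma}

\begin{proof}
The procedure has three parts.

{\em Gathering.}
Every requesting processor creates a record containing its key, and carries this
one-leaf tree up from its leaf of the meeting tree. In round
$i=1,\dots,\log N$, each remaining processor occupies its own node of height
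$i-1$. It writes its port address and a pointer to its tree into the parent's
field for its side. Then it reads the other field, and then clears its own.
If it is alone, it moves up. Otherwise the processor on the right creates a new
record, of {\em level\/} $i$, with the two carried trees as subtrees, and stops
climbing. The processor on the left moves up with a pointer to the new record.
In the end the keys requested in $y$ are the leaves of one full binary tree.
Each processor holds at most one leaf and one internal node of these trees, and
acts on their behalf.

{\em Merging.}
We turn each of these trees into a compressed trie, called an organized tree
in~\cite{CGP}. A node is either {\em pending\/} or {\em settled}, and a settled
node has a binary string as its label. Leaves are settled and labeled by their
keys. Initially all internal nodes are pending. The children of a settled
internal node $x$ are denoted $x_0,x_1$, and we maintain:
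\begin{itemize}
\item[(a)] if $x$ has label $\sigma$, then all keys below $x_b$ begin with
$\sigma b$.
\end{itemize}
In a round, every pending node $v$ whose children $x,x'$ are both settled
{\em fires\/} and becomes settled. Let $\sigma,\sigma'$ be the labels of $x,x'$.

\noindent
{\bf Case 1:} Neither label is a prefix of the other.
The label of $v$ is their longest common prefix, and its children are ordered
according to~(a).

\noindent
{\bf Case 2:} $\sigma=\sigma'$.
Both children are internal, as the keys are distinct. Node $v$ gets label
$\sigma$, with $v_0=x$ and $v_1=x'$. Node $x$ becomes pending with children
$x_0,x'_0$, and $x'$ becomes pending with children $x_1,x'_1$.

\noindent
{\bf Case 3:} Up to symmetry, $\sigma b$ is a prefix of $\sigma'$ for a bit $b$.
Node $v$ gets label $\sigma$, with $v_{1-b}=x_{1-b}$ and $v_b=x$.
Node $x$ becomes pending with children $x_b$ and $x'$.

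A firing preserves~(a), and $v$ remains the root of a subtree with the same
keys. Only the records $v,x,x'$ are touched. These triples are disjoint for
nodes firing in the same round, so accesses are exclusive, and we may analyze
the firings one at a time. A round takes constant time. To compare labels, store
strings with the first bit least significant, and isolate the lowest set bit of
their exclusive-or $\xi$ as $\xi\wedge(-\xi)$. Keys are put in this form in time
$\cO(\ell)$.

To bound the number of rounds, give each pending node an {\em offset}, initially
$0$. A node made pending by the firing of $v$ inherits the level of $v$. Its
offset is one more than the length of the new label of $v$. We have these
invariants:
\begin{itemize}
\item[(b)] the keys below a pending node of offset $j$ agree on their first $j$
bits;
\item[(c)] a pending child of a settled node with label $\sigma$ has offset
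$|\sigma|+1$;
\item[(d)] a pending child of a pending node has the same offset as its parent;
\item[(e)] a pending proper descendant of a pending node has a smaller level.
\end{itemize}
They hold initially. After a firing, (b) follows from~(a). In Cases~2 and~3,
every pending grandchild that is moved has offset $|\sigma|+1$ by~(c), and this
is also the offset of the newly pending nodes. This preserves (c) and~(d).
The newly pending nodes are children of $v$ and take over its level, which
preserves~(e).

By~(a), the new label of $v$ is the longest common prefix of the keys below $v$.
So, by~(b), the nodes it makes pending have larger offsets than $v$ had.
We claim that after round $t$, level plus offset exceeds $t$ at every pending
node. This is true for $t=0$. If it holds after round $t$, then a pending node
with sum $t+1$ has no pending child, by (d) and~(e), so it fires in round $t+1$.
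Every node made pending in that round has sum at least $t+2$. This proves the
claim. Levels are at most $\log N$ and offsets at most $\ell$, so all nodes are
settled after $\log N+\ell$ rounds.

{\em Traversal.}
The processor that reached the root of $y$ passes the cursor of the empty string
to the root of the trie. After $j$ rounds of traversal, for each requested prefix
$\sigma$ of length $j$, the cursor $c(y,\sigma)$ is at the highest node whose
label begins with $\sigma$. Let $j<\ell$. If this label is longer than $\sigma$,
the node extends the cursor by the next bit of the label. Otherwise it computes
both extensions and passes them to its children. Each pair $(y,\sigma b)$ is
handled once, so the reads are exclusive. After $\ell$ rounds the required
cursors are at the leaves.
\end{proof}

A {\em table\/} is an array of $\cO(n)$ records, stored at the active processors
in consecutive portions of the same constant size. In a {\em table step}, each
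processor reads or writes $\cO(1)$ entries specified by their indices, and no
entry is requested twice.

\begin{lemma}
\label{l-table}
A table step takes time $\cO(\log n)$.
\end{lemma}

\begin{proof}
Split the step into $\cO(1)$ parts, in each of which every processor has at most
one request and all requests concern the same position within a portion.
The ranks of the requested holders are then distinct. Use them as keys in
Lemma~\ref{l-search}, with the processor tree as the only meeting tree.
The cursor of $\sigma$ is a pointer to the node of the processor tree reached
along the path $\sigma$. Extending it by $b$ reads the pointer to child $b$ of
that node. The final cursor contains the port of the required holder.
\end{proof}

\noindent
{\bf Stage 4:} Operational cells are grouped into pages.

Let $B$ be the largest power of two not exceeding $\sqrt{\log m}$. Cut the
memory into $J=\lfloor m/B^2\rfloor$ {\em windows\/} of $B^2$ consecutive cells,
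ignoring the remainder. A {\em page\/} is a set of $2B+2$ operational cells in
one window, none of them the port of an active processor. Its cells are paired
into $B$ {\em slots\/} and one {\em link}.

The {\em descriptor\/} of a page consists of the number of its window and the
positions of its cells within that window. The positions take
$(2B+2)\cdot2\log B\le w$ bits. So a descriptor fits in a slot or in a link, and
it yields the address of any cell of the page in constant time. In particular, a
page can serve as a record, with its descriptor as the pointer.

Let $s=\lceil J/N\rceil$. Processor $P_i$ takes those of the windows
$is,\dots,(i+1)s-1$ that exist, and fills them with zeros. Next, every active
processor writes $1$ into its port. Each processor then scans its windows and
forms as many pages as possible from the operational cells containing zero.
Using the links, it joins its pages into {\em chains\/} of exactly
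$r=\lceil\eps sB/32\rceil$ pages, and abandons the fewer than $r$ pages left
over. It has at most $sB/2$ pages, hence at most $16/\eps$ chains, and it
remembers the ends of each chain. Let $R$ be the total number of pages in
chains.

\begin{lemma}
\label{l-pages}
Stage~4 takes time $\cO(\frac mn+\log n)$, and
$m\ge(2B+2)R\ge(1-f_s-\frac\eps2)m-\cO(\frac mB)$.
\end{lemma}

\begin{proof}
The time is $\cO(sB^2)=\cO(\frac mN+\log m)$. Pages are disjoint, which gives
the first inequality. Of the at least $(1-f_s)m$ operational cells,
$N\le\eps m/4$ are ports of active processors. At most
$B^2+(2B+1)J=\cO(m/B)$ others belong to no page. At most $J/s+1\le2J/s$
processors have any windows. Each of them abandons at most
$(r-1)(2B+2)\le\eps sB^2/8$ cells, which makes at most $\eps m/4$ in total.
\end{proof}

\noindent
{\bf Stage 5:} The pages are arranged in a memory tree.

Number the chains from $0$ by prefix sums. The pages of chain $k$ get numbers
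$kr,\dots,(k+1)r-1$, and the slots of page $a$ get numbers $Ba,\dots,Ba+B-1$.
The {\em memory tree\/} is defined by the rule
\begin{equation}
\label{rule}
\mbox{slot $a$ contains the descriptor of page $a$, for every $0\le a<R$.}
\end{equation}

To establish it, the owner of chain $k$ writes the descriptor of the first page
of that chain into entry $k$ of a table. It reads entry $k+1$, if it exists, and
puts it in its last link. All pages now form one list. In a further table step
it reads entry $Bk$, if it exists. From there it walks through the pages $a$
with $Bkr\le a<\min\{B(k+1)r,R\}$, and copies their descriptors into the
consecutive slots of chain $k$. Finally, $R$ and the descriptor of page $0$ are
broadcast. Put $h=\lceil\log_Bm\rceil=\cO(\log m/\log\log m)$.

\begin{lemma}
\label{l-tree}
Stage~5 takes time $\cO(\frac mn+\log n)$. Afterwards, a processor that knows
the descriptor of page $\lfloor a/B^j\rfloor$, where $a<BR$ and $j\ge1$, can
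locate slot $a$ in time $\cO(j)$. In particular, any slot can be located from
page $0$ in time $\cO(h)$.
\end{lemma}

\begin{proof}
The walks for different $k$ cover disjoint parts of the list. Moves along the
list and moves along one's own chain are made in separate steps, so accesses are
exclusive. A walk takes time $\cO(Br)=\cO(sB^2)$, and the rest of the stage
takes time $\cO(\log n)$.

Slot $\lfloor a/B^{j-1}\rfloor$ lies in page $\lfloor a/B^j\rfloor$. If $j>1$,
its number is less than $R$, so by~(\ref{rule}) it holds the descriptor of page
$\lfloor a/B^{j-1}\rfloor$. The second claim follows by induction on $j$, and
the third from $\lfloor a/B^h\rfloor=0$.
\end{proof}

\noindent
{\bf Stage 6:} Meeting trees and directories are built for exclusive reads.

For a parameter $z$, let {\em row\/} $y$ consist of the slots $a$ with
$\lfloor a/B^z\rfloor=y$. Each row gets a meeting tree whose root stores the
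descriptor of page $y$. If $m\le n^4$, we take $z=h$. Then there is one row, and
the processor tree is its meeting tree.

If $m>n^4$, let $z$ be the least integer with $B^z\ge n^2\log^2m$. The number of
rows is $Y\le m/(n^2\log^2m)+1$. Each row gets its own meeting tree, whose nodes
are pages. Each $P_i$ gets a private {\em directory}. This is a $B$-ary tree of
pages in which the $h$ digits of $y$ in base $B$ lead to a pointer to the $i$th
leaf of the meeting tree of row $y$. These structures occupy the pages with the
largest numbers, and $P_0$ builds them alone.

\begin{lemma}
\label{l-rows}
Stage~6 takes time $\cO(\frac mn+\log n)$ and uses $o(m)$ cells.
It preserves~(\ref{rule}).
\end{lemma}

\begin{proof}
Only the case $m>n^4$ needs an argument. A directory has
$\sum_{j=1}^h\lceil Y/B^j\rceil\le Y+h$ pages. So the number of pages needed is
\[
E\le N(3Y+h)=\cO\Bigl(\frac m{n\log^2m}+n\log m\Bigr)
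=\cO\Bigl(\frac m{n\log^2m}\Bigr).
\]
They contain $\cO(BE)=o(m)$ cells. By Lemma~\ref{l-pages}, $R=\Theta(m/B)$, so
$E=o(R)$. Hence the last $E$ pages avoid the first $\lceil R/B\rceil$ pages,
which hold the slots in~(\ref{rule}).

Lay out the trees one after another, each level by level. There are $\cO(E)$
fields to fill. For each of them, the page numbers involved are computed, and
their descriptors found, in time $\cO(\log m)$ by Lemma~\ref{l-tree}. Then $P_0$
walks along the list of active processors and gives each the root of its
directory. The total time is $\cO((E+n)\log m)=\cO(m/n)$.
\end{proof}

\noindent
{\bf Stage 7:} The input is decoded.

\begin{lemma}
\label{l-conv}
Let two tables, indexed by $\mF_q$, contain integers from $\{0,\dots,q-1\}$.
Their cyclic convolution over the integers can be computed in time
$\cO(\log n)$.
\end{lemma}

\begin{proof}
The ordinary convolution has length less than $H$ and entries less than $Q$.
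So it is obtained from three Fourier transforms of length $H$ over $\mF_Q$, and
a table step folds it modulo $q$. It remains to compute a transform with
constant local space.

By a table step, move entry $a_i$ to the position whose binary representation is
the reverse of that of $i$. Its holder computes $\zeta^i$ by repeated squaring.
In round $t=0,\dots,\log H-1$, for each $i$ whose bit of weight $H/2^{t+1}$ is
zero, let $i'=i+H/2^{t+1}$ and set
\[
(a_i,a_{i'})\leftarrow\bigl(a_i+a_{i'},\ (a_i-a_{i'})\,\zeta^{2^ti}\bigr).
\]
This is the fast Fourier transform with decimation in frequency, and it leaves
the $k$th Fourier coefficient at position $k$. Each multiplier is updated by one
squaring per round. The positions of $a_i$ and $a_{i'}$ differ only in bit $t$.
Thus the first $\log(H/N)$ rounds are local, and the others form one sweep.
The inverse transform uses $\zeta^{-1}$ and a division by $H$.
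\end{proof}

\begin{lemma}
\label{l-dec}
In time $\cO(\log m)$, every $P_i$ can obtain the $i$th input string.
\end{lemma}

\begin{proof}
Let $g$ be one of the polynomials $g_k$. Let $S\subseteq\mF_q$ be the set of the
$N$ physical indices of active processors. Table steps store the indicator
function $1_S$ and the values of $g$ on $S$. Put
$\Lambda(x)=\prod_{p\in S\setminus\{x\}}(x-p)$. Lagrange's formula gives
\begin{equation}
\label{lagr}
g(x)=\Lambda(x)\sum_{p\in S}\frac{g(p)}{\Lambda(p)}\cdot\frac1{x-p}
\qquad\mbox{for } x\notin S .
\end{equation}
Define $\mathrm{ind}(\omega^j)=j$ for $0\le j<q-1$, and $\mathrm{ind}(0)=0$.
This function is tabulated by computing all $\omega^j$ in parallel and
performing a table step. We have $\Lambda(x)=\omega^{(1_S*\mathrm{ind})(x)}$,
where $*$ denotes cyclic convolution. The sum in~(\ref{lagr}) is, modulo $q$,
the convolution of $g/\Lambda$, extended by zero outside $S$, with the function
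$1/x$, extended by zero at $0$. A power or an inverse in $\mF_q$ takes time
$\cO(\log n)$. So Lemma~\ref{l-conv} gives a table of all values of $g$ in time
$\cO(\log n)$, and $P_i$ reads $g(i)$. There are $\cO(\log m/\log n)$
polynomials.
\end{proof}

\begin{theorem}
\label{t-pre}
Let $f_p,f_s<1$ and $0<\eps<1-f_s$ be constants, and let $m\ge n$ with $n$
sufficiently large. In the model of Section~\ref{model}, preprocessing takes
time $\cO(\frac mn+\log n)$ on the EREW PRAM. It activates $\Theta(n)$
processors, recovers the whole input, and provides at least $(1-f_s-\eps)m$
virtual cells.
\end{theorem}

\begin{proof}
Each of the seven stages was shown to run within the stated time.
Virtual cell $x\ge0$ is stored in cell $x\bmod2$ of slot $R+\lfloor x/2\rfloor$.
All slots from $R$ on are available, except for those at the end taken in
Stage~6. By Lemmas~\ref{l-pages} and~\ref{l-rows}, they contain
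\[
2(B-1)R-o(m)\ge(1-f_s-\eps/2)m-o(m)\ge(1-f_s-\eps)m
\]
cells.
\end{proof}

\section{Simulation Proper}
\label{simulation}

Processor $P_i$ simulates the $\cO(1)$ processors $i,i+N,i+2N,\dots$ and executes
their local instructions directly. A simulated step is divided into $\cO(1)$
{\em substeps}, all reads preceding all writes. In a substep, the simulated
processors $kN,\dots,(k+1)N-1$ act, for one value of $k$. The active processors
first locate the required cells and then access them simultaneously. This is
correct for the EREW and CREW variants, and for the Common and Arbitrary rules.

The Priority rule, under which the smallest index wins, requires ranks that
agree with the order of physical indices. We compute them once, in time
$\cO(\log n)$, at the end of preprocessing. Gathering and merging, as in
Lemma~\ref{l-search}, give a trie of the physical indices, of depth
$\cO(\log n)$. An upward and a downward pass rank its leaves. The processor with
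the $i$th smallest physical index, counting from zero, fetches the $i$th input
string by a table step and simulates $i,i+N,\dots$ in place of $P_i$.
Writing substeps are performed in decreasing order of $k$. Then the value that
remains in a cell is that of the smallest simulated index.

It remains to locate the cells. If concurrent reads are allowed, each processor
applies Lemma~\ref{l-tree}, starting from page $0$.

On the EREW PRAM we treat even and odd virtual addresses separately, so that the
requested slots are distinct. Write the slot needed by $P_i$ as $yB^z+\kappa$,
where $0\le\kappa<B^z$. We regard $\kappa$ as a string of $\ell=z\log B$ bits,
most significant first.

\noindent
{\bf Stage of private search.}
Processor $P_i$ finds the $i$th leaf of the meeting tree of row $y$. If
$m\le n^4$, it holds this leaf itself. Otherwise it follows its directory, which
no other processor reads.

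\noindent
{\bf Stage of joint search.}
The processors run the procedure of Lemma~\ref{l-search} with requests
$(y,\kappa)$. Suppose that a proper prefix $\sigma$ of $\kappa$ contains exactly
$j$ complete digits in base $B$, and that they represent the number $a$. Then
$c(y,\sigma)$ is the descriptor of page $yB^j+a$. The cursor $c(y,\kappa)$
consists of the two physical addresses of slot $yB^z+\kappa$.

\begin{theorem}
\label{t-sim}
Under the assumptions of Theorem~\ref{t-pre}, after preprocessing, each step of
a fault-free PRAM with $n$ processors and $(1-f_s-\eps)m$ cells is simulated
deterministically in time $\cO(\log m/\log\log m)$ in the CREW and CRCW
variants, and in time $\cO(\log n+\log m/\log\log m)$ in the EREW variant.
\end{theorem}

\begin{proof}
With concurrent reads the time is $\cO(h)$ by Lemma~\ref{l-tree}.
For exclusive reads, we check the two requirements on cursors. The cursor of the
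empty string is the descriptor of page $y$, which Stage~6 placed at the root of
the meeting tree. An extension reads memory only when it completes the $j$th
digit for some $j<z$. By~(\ref{rule}), it then needs just slot $yB^j+a$, where
$a<B^j$ is the number represented by the extended string. For a fixed $j$,
distinct pairs $(y,a)$ give distinct slots. So Lemma~\ref{l-search} applies, and
the two stages take time $\cO(h+\log n+\ell)$.

If $m\le n^4$, then $\ell=\cO(\log m)=\cO(\log n)$. Otherwise
$\ell\le\log(Bn^2\log^2m)=\cO(\log n+\log\log m)$. In both cases the total is
$\cO(\log n+\log m/\log\log m)$.
\end{proof}

\section{Lower Bounds}
\label{lower}

For the bound on slowdown we make the simulator stronger. No processor is
faulty. In one step a processor accesses at most one cell and may do any local
computation. Concurrent reads and writes are allowed under the Priority rule,
which covers the other variants. A local memory, including the control state,
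has at most $Cw$ bits, for an integer constant $C$.

Let there be $M$ virtual cells of $w$ bits. A {\em batch\/} is a sequence
$x=(x_1,\dots,x_n)$ of distinct virtual addresses. A {\em configuration\/}
specifies the contents of all local memories and operational cells. Let $D$
assign a word to every virtual address. A configuration {\em serves $D$ in time
$T$\/} if the following holds for every batch $x$. When $x$ is made available to
all processors for free, and the machine runs for $T$ steps from this
configuration, a fixed output function of $x$ and the local memories gives
$D(x_1),\dots,D(x_n)$.

An on-line simulation with slowdown $T\ge1$ has such a configuration for every
admissible set of faults and every $D$. It is the configuration reached after
preprocessing and after simulating the steps that write $D$. This is the only
property of the simulation that we use.

We shall find a set of faults for which many batches reach the same small set of
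operational cells. These cells cannot hold all the answers. The following lemma
deals with a single step.

\begin{lemma}
\label{l-plant}
Let $\mu$ be a probability distribution on sets of at most $n$ cells. Let
$0<\phi<1$, and let $k\ge1$ be an integer. Let $W$ contain each cell
independently with probability $\phi$. Then, with probability at least
$1-2^{-kn}$, there is a set $U$ of at most $n$ cells such that
\[
\mu\{S: S\subseteq W\cup U\}\ge\Bigl(\frac{\phi}{2k}\Bigr)^n .
\]
\end{lemma}

\begin{proof}
Put $\psi=\phi/k$ and $\beta(Z)=\mu\{S:S\subseteq Z\}$. Call a set $Z$
{\em bad\/} if $\beta(Z\cup U)<(\psi/2)^n$ for all $U$ with $|U|\le n$.
Subsets of bad sets are bad.

Let $W'$ contain each cell independently with probability $\psi$, and draw $S$
independently from $\mu$. For every set $Z$,
\[
\Pr[W'\cup S=Z]=\sum_{S_0\subseteq Z}\mu(S_0)\,\psi^{-|S_0|}\Pr[W'=Z]
\le\psi^{-n}\beta(Z)\Pr[W'=Z].
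\]
Summing over all $Z$ with $\beta(Z)<(\psi/2)^n$ shows that
$\beta(W'\cup S)<(\psi/2)^n$ with probability at most $2^{-n}$. This event
occurs whenever $W'$ is bad. Hence $W'$ is bad with probability at most
$2^{-n}$.

Since $1-(1-\psi)^k\le\phi$, we can couple $W$ with $k$ independent copies of
$W'$ so that it contains their union. If $W$ is bad, then all $k$ copies are
bad.
\end{proof}

\begin{theorem}
\label{t-low}
Let $0<f_s<1$ and $C$ be constants, and let $n\le M\le m\le2^w$ with $w\ge2$.
Every deterministic on-line simulation of $n$ processors and $M$ virtual cells,
on $n$ processors and $m$ cells of which any $\lfloor f_sm\rfloor$ or fewer may
be faulty, has slowdown
\[
\Omega\Bigl(\frac{\log(M/n)}{\log w}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $T$ be the slowdown. We may assume $T\le w$, since $\log(M/n)\le w$. Put
\[
K=\lfloor M/n\rfloor,\qquad \phi=\frac{f_s}{4T},\qquad
k=(C+4)wT,\qquad \eta=\frac\phi{2k}.
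\]
Fix $n$ disjoint sets of $K$ virtual addresses, and let $X_0$ be their Cartesian
product. It consists of $K^n$ batches. Let $F_1,\dots,F_T$ be independent random
sets, each containing every cell independently with probability $\phi$. The
faulty cells will be $F=F_1\cup\dots\cup F_T$.

{\em Views.}
A {\em view\/} $V$ of length $t\le T$ consists of contents for the $n$ local
memories and lists $U_1,\dots,U_t$ of at most $n$ cells each. Every listed cell
is accompanied either by a word or by the mark ``faulty''. A position in a list,
possibly empty, has at most $1+m(2^w+1)\le2^{3w}$ values. So there are at most
$2^a$ views of each length, where $a=(C+3)nwT$.

A view $V$ and a batch $x$ define an {\em imagined run\/} of $t$ steps. The local
memories start as in $V$. Each listed cell starts with the status and contents
given at its first occurrence in the lists. In step $j$, accesses to cells in
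$U_j$ are executed normally, and all other accesses are reported faulty and have
no effect. For $j\le t+1$, let $S_j(V,x)$ be the set of cells that the processors
try to access in step $j$. Define
\[
X(V)=\{x\in X_0:\ S_j(V,x)\subseteq F_j\cup U_j\mbox{ for all } j\le t\}.
\]
Appending a list to $V$ does not change $S_1,\dots,S_{t+1}$. The sets $S_j(V,x)$
do not depend on the faults, and $X(V)$ depends only on $V$ and $F_1,\dots,F_t$.

{\em Choosing the faults.}
Fix a view $V$ of length $t<T$, and condition on $F_1,\dots,F_t$. If $X(V)$ is
nonempty, apply Lemma~\ref{l-plant} with $W=F_{t+1}$, and with $\mu$ the
distribution of $S_{t+1}(V,x)$ for uniform $x\in X(V)$. Except with probability
at most $2^{-kn}$, there is a set $U$ of at most $n$ cells such that
\begin{equation}
\label{ext}
\bigl|\{x\in X(V):S_{t+1}(V,x)\subseteq F_{t+1}\cup U\}\bigr|
\ge\eta^n\,|X(V)| .
\end{equation}
The probability that this fails for some view is at most
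$T2^{a-kn}=T2^{-nwT}\le\frac12$. By Markov's inequality, $|F|>f_sm$ has
probability at most $\frac14$. So we can fix $F_1,\dots,F_T$ such that
$|F|\le f_sm$ and every view of length less than $T$ has a set $U$
satisfying~(\ref{ext}).

{\em Counting the contents of the virtual memory.}
For each $D$, take a configuration that serves $D$ in time $T$ when the set of
faulty cells is $F$. Start from the view of length $0$ given by its local
memories. Extend this view $T$ times by a set $U$ as in~(\ref{ext}), recording
for each cell its true status and its contents in the configuration. The result
is a view $V_D$ with $|X(V_D)|\ge(K\eta^T)^n$.

For $x\in X(V_D)$, the imagined run equals the real one. Indeed, suppose that
they agree before step $j$. Every cell accessed in step $j$ that is outside
$U_j$ belongs to $F_j$, so it really is faulty. Every cell in $U_j$ has the same
status and initial contents in both runs, and has undergone the same writes.
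So the runs agree in step $j$ too.

Let $I_p$ be the set of $p$th coordinates of the batches in $X(V_D)$. The view
$V_D$ determines the sets $I_p$. Through the imagined runs and the output
function, it also determines $D$ on their union. These sets are disjoint, and
the inequality of arithmetic and geometric means gives
\[
\sum_{p=1}^n|I_p|\ge n\Bigl(\prod_{p=1}^n|I_p|\Bigr)^{1/n}
\ge n\,|X(V_D)|^{1/n}\ge nK\eta^T .
\]
Thus one view arises from at most $2^{w(M-nK\eta^T)}$ of the $2^{wM}$ choices of
$D$. There are at most $2^a$ views of length $T$, so $wnK\eta^T\le a$, that is,
\[
K\le(C+3)\,T\,\eta^{-T}.
\]
Finally, $1/\eta=8(C+4)wT^2/f_s=\cO(w^3)$. Taking logarithms gives
$\log(M/n)=\cO(T\log w)$.
\end{proof}

For $M=\Theta(m)$, $w=\Theta(\log m)$ and $m\ge n^{1+\delta}$, this bound is
$\Omega(\log m/\log\log m)$. It matches Theorem~\ref{t-sim} for the CREW and
CRCW variants.

Our preprocessing ends with a balanced assignment of the simulated processors to
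operational ones. The last theorem shows that its running time is optimal for
this task when $m\ge n\log n$.

\begin{theorem}
\label{t-lowpre}
Let $f_p,f_s>0$ and $c\le f_pn$. Suppose that a deterministic algorithm, under
every admissible set of faults, ends with each operational processor holding a
list of at most $c$ simulated processors, and with all $n$ simulated processors
listed. Then its worst-case time exceeds $\lfloor f_sm/n\rfloor$.
\end{theorem}

\begin{proof}
Suppose otherwise. Fix an input, and run the algorithm for
$\lfloor f_sm/n\rfloor$ steps with all processors operational, declaring every
accessed cell faulty. This makes at most $f_sm$ faulty cells, so the run is
admissible and the algorithm ends. Some simulated processor is on at most $c$
lists. Make the holders of these lists faulty as well. The other processors
behave as before, since all their accesses still fail. That simulated processor
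is now on no list, a contradiction.
\end{proof}

\end{document}
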